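# Learning Ahead of Reward Shifts: The Exact Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker who knows that rewards will change must decide beforehand how much of a limited resource to save. The right amount may depend on options that are unprofitable to try until the change occurs. We determine the optimal regret, instance by instance, for a class of multi-phase learning problems that covers knapsack constraints, pricing with finite inventory, and commitment to a portfolio. At almost every instance $\theta$ with a unique fluid solution, one policy has regret $(C(\theta)+o(1))T^{2/3}$, and no policy does better on a set of positive measure. The coefficient $C(\theta)$ is the value of a Gaussian design problem. It is positive exactly when some phase of the optimal plan depends on information that the plan has not yet generated. At almost all other such instances the regret is $O(\sqrt T)$. In particular, one announced cost change raises the regret of a two-price inventory problem from logarithmic to order $T^{2/3}$ on an open set of instances. With one shift, reserving the experimentation effort in advance is exactly optimal. With two shifts it can be strictly suboptimal.

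## 1. Introduction

Many changes in a firm's environment are announced well before they happen. A duty expires, a tariff starts, or a peak season opens on a known date. The firm can compute what each customer response will be worth after that date. It must still learn how customers respond, and the options that will be profitable later are often unprofitable to try now.

Jiang, Tang and Zhang (2026) model this situation by two known reward functions of the same random outcome, and they require the decision-maker to commit when the rewards change. For $K$ arms, $T$ periods and phases of comparable length, they show that the minimax regret is $\widetilde\Theta(K^{1/3}T^{2/3})$. In their basic model this rate comes from near ties, since the regret on a fixed instance is logarithmic. It also needs the commitment, since an unconstrained learner who can adapt after the shift has regret $\widetilde O(\sqrt{KT})$.

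Anticipated shifts might therefore seem costly only in rare and rigid situations. The following example shows otherwise.

**Example 1 (An expiring duty).** A seller has $7T/16$ units for $T$ customers. She can offer each customer the price 4, the price 3, or nothing. The purchase probabilities are unknown to her and are close to $1/4$ and $3/4$. A duty of 2 per unit applies until period $T/2$. If she knew the probabilities, she would use the price 3 throughout the second half and sell the surplus at the price 4 in the first half.

This example has two features. *(i) The phases share a resource.* Units sold early cannot be recovered. *(ii) The plan looks ahead.* The surplus depends on demand at the price 3, which the optimal plan does not use in the first half. Trying that price $n$ times costs order $n$ and leaves an error of order $T/\sqrt n$ in the surplus. Both features survive small changes of the parameters. We ask:

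> *On which instances must a decision-maker pay to learn ahead of a shift, how much must she pay, and can the effort be fixed in advance?*

### 1.1 Main Results

We allow any fixed number of shifts and any concave piecewise-linear payoff. For almost every instance $\theta$ whose fluid optimum is unique, we define a coefficient $C(\theta)$ and prove the following.

- *Exact regret.* One policy, Look-Ahead Experimentation and Planning (LEAP), has regret $(C(\theta)+o(1))T^{2/3}$ at all these instances (Theorem 1). For every policy, the upper limit of regret divided by $T^{2/3}$ is at least $C(\theta)$ almost everywhere (Theorem 2).
- *A dichotomy.* The coefficient is positive if and only if the plan looks ahead (Theorem 3). This is a linear-algebraic condition on the fluid solution. At almost every instance where it fails, LEAP has regret $O(\sqrt T)$.
- *When reserving is optimal.* With one shift, predetermined sample sizes attain $C(\theta)$, with or without commitment (Theorem 4). For pricing, the coefficient has a closed form, equal to about $0.488$ in Example 1. With two shifts, adapting the sample sizes can be strictly better (Proposition 2).

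We also show that a single knapsack constraint is as costly as a commitment in the worst case (Theorem 5).

| Setting | Generic fixed instance | Worst case |
|---|---|---|
| Knapsack, no shift | $O(\log T)$ (Li et al. 2021) | $\widetilde\Theta(\sqrt{KT})$ (Badanidiyuru et al. 2018) |
| Shift, commitment to one arm (Jiang et al. 2026) | $O(\log T)$ | $\widetilde\Theta(K^{1/3}T^{2/3})$ |
| Knapsack and shift (this paper) | $(C(\theta)+o(1))T^{2/3}$ | $\widetilde\Theta(K^{1/3}T^{2/3})$ |

*Table 1. Regret when budgets and phase lengths are proportional to $T$.*

### 1.2 Related Work

The closest work is Jiang et al. (2026), from which we take the idea of a known shift acting on unknown stationary outcomes. For commitment to a portfolio they give a worst-case bound. We give the exact instance-dependent coefficient in that model when outcomes are finite, the commitment reward is piecewise linear, and the phases are proportional. Xu et al. (2024) study a related conflict between successive tasks.

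Stationary learning with resource constraints has $\widetilde O(\sqrt T)$ regret (Agrawal and Devanur 2014, Badanidiyuru et al. 2018, Ferreira et al. 2018). This improved on the explore-first policy of Besbes and Zeevi (2012). Nondegenerate instances have logarithmic regret (Flajolet and Jaillet 2015, Li et al. 2021). Unannounced changes can force linear regret (Immorlica et al. 2019, Liu et al. 2022). Lyu and Cheung (2023) recover the square-root rate when a well-predicted demand volume scales all rewards and consumption together. Such a change does not alter which arms should be used, whereas our shifts may.

The exponent $2/3$ is familiar as a worst-case rate in partial monitoring (Bartók et al. 2014) and in pricing over a continuum (Babaioff et al. 2015). Here it holds almost everywhere in an open set of a finite-dimensional model. Our coefficient plays the part that the constant of Lai and Robbins (1985) plays for ordinary bandits.

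Several ingredients are classical.

- Local Gaussian limits and almost-everywhere lower bounds come from the theory of Le Cam and Hájek (van der Vaart 1998). Adusumilli (2022) and Hirano and Porter (2023) use such limits for adaptive experiments.
- Smoothing multinomial counts by uniform noise appears in Carter (2002).
- Theorem 4 uses the idea behind the optimality of fixed sample sizes for estimating a normal mean (Wolfowitz 1950).
- The pricing formula combines the protection level of Littlewood (1972) with the optimal sample size under linear loss (Raiffa and Schlaifer 1961).

## 2. Preliminaries

The horizon has $L$ phases. Phase $\ell$ has $\tau_\ell T$ periods, where the $\tau_\ell>0$ are fixed and $T\to\infty$ through values that make these lengths integers. In phase $\ell$ the decision-maker plays actions from a finite set $A_\ell$. These sets are disjoint and their union is $A$, so the same arm in two phases counts as two actions.

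Playing $a$ produces, independently of the past, an *outcome* $o$ in a finite set and a uniformly bounded *contribution* $y\in\mathbb R^d$. Only $o$ is observed. The law of $o$ and the mean $m_a(\theta)$ of $y$ are known affine functions of an unknown instance $\theta$, which lies in a bounded open convex set $\Theta\subset\mathbb R^p$. We assume that the outcome laws of the first-phase actions determine $\theta$. An action with only one possible outcome is *blind*.

The total payoff is $T\,G(T^{-1}\sum_t y_t)$, where $G=\min_qG_q$ is a known minimum of finitely many affine functions. In the basic case, $\theta$ lists the outcome probabilities of $K$ arms, and $y$ is a known function of the phase, the arm and the outcome. The model also allows linear demand curves and censored observations.

A *plan* is a vector $x\in\mathbb R_+^A$ with $\sum_{a\in A_\ell}x_a=\tau_\ell$ for every $\ell$. Put
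$$F_\theta(x)=G\Big(\sum_a x_am_a(\theta)\Big),\qquad \mathrm{OPT}(\theta)=\max_xF_\theta(x).$$
A policy may be randomized and may depend on $T$. If it plays each action $a$ a total of $T\hat x_a$ times, its regret is
$$R_T(\theta)=T\,\mathbb E_\theta\big[\mathrm{OPT}(\theta)-F_\theta(\hat x)\big].$$
The centered contributions are bounded martingale differences and $G$ is Lipschitz. Hence $R_T(\theta)$ is within $O(\sqrt T)$ of the loss in expected payoff against the best policy that knows $\theta$, uniformly over instances and policies.

**Definition 1 (Regular instance).** An instance is *regular* if, on some neighborhood of it, the optimal plan $x^*(\cdot)$ is unique and real-analytic and two sets are constant. These are the support $B$ of $x^*$ and the set $\mathcal G$ of pieces $q$ that attain the minimum at $x^*$.

**More Notations.** A subscript $\ell$ restricts a vector or a set of actions to phase $\ell$. Actions in $B$ are *planned*, and those in $S=A\setminus B$ are *unplanned*. The feasible deviations from $x^*$ and their loss are
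$$E=\Big\{e\in\mathbb R^A:\sum_{a\in A_\ell}e_a=0\ \ \forall\ell,\quad e_a\ge0\ \ \forall a\in S\Big\},\qquad
\Lambda_\theta(e)=\max_{q\in\mathcal G}\Big\langle-\nabla G_q,\sum_ae_am_a(\theta)\Big\rangle .$$
The cone $E$ is the product of its phase components $E_\ell$. The function $\Lambda_\theta$ is sublinear and Lipschitz. Fix $w\in E$ with $w_a=1$ for all $a\in S$. Let $J=J(\theta)$ be the derivative of $x^*$, and let $J_\ell$ be its phase-$\ell$ rows. For every $h$, both $Jh$ and $-Jh$ lie in $E$ and vanish on $S$. We write $\kappa$ for constants that depend only on the problem and on $\theta$.

**Lemma 1.** *(i) Outside a Lebesgue-null set, every instance with a unique optimal plan is regular.*

*(ii) For regular $\theta$ there is $c_0>0$ such that, for all $\theta'$ near $\theta$, all $e\in E$ and all plans $x$,*
$$\Lambda_{\theta'}(e)\ge c_0|e|,\qquad \mathrm{OPT}(\theta')-F_{\theta'}(x)\ge\Lambda_{\theta'}\big(x-x^*(\theta')\big).\tag{1}$$
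*The second inequality is an equality when $|x-x^*(\theta')|\le c_0$.*

Discard outcomes whose probability is identically zero. The others have positive probability throughout the open set $\Theta$. Let $\nu_a(\theta)$ list the probabilities of all outcomes of $a$ but one, and let $D_a$ be the linear part of $\nu_a$. Put
$$\Sigma_a=\operatorname{diag}(\nu_a)-\nu_a\nu_a^\top\succ0,\qquad I_a=D_a^\top\Sigma_a^{-1}D_a .$$
For a blind action, $I_a=0$. Fix an affine map $W$ that recovers $\theta$ from $(\nu_a(\theta))_{a\in A_1}$, with linear blocks $W_a$. Set $\Sigma_0=\sum_{a\in A_1}W_a\Sigma_aW_a^\top\succ0$. The Gauss–Markov theorem gives
$$\Sigma_0^{-1}\preceq\sum_{a\in A_1}I_a.\tag{2}$$

The directions of $\theta$ that the optimal plan has not revealed by the end of phase $\ell$ form the subspace
$$H_\ell=\bigcap_{a\in B_1\cup\dots\cup B_\ell}\ker D_a,\qquad H_0=\mathbb R^p .$$
Let $\Pi_\ell$ be the orthogonal projection onto $H_{\ell-1}\cap H_\ell^\perp$. It vanishes on $H_\ell$, so we can write $\Pi_\ell=\sum_{a\in B_1\cup\dots\cup B_\ell}Q_{\ell,a}D_a$, where each $Q_{\ell,a}$ maps into the range of $\Pi_\ell$.

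**Definition 2 (Looking ahead).** A regular instance *looks ahead* if $J_\ell k\ne0$ for some $\ell$ and some $k\in H_\ell$.

With unrelated arms, this says that the optimal allocation in some phase depends on an arm that the plan has not observed by the end of that phase. It is an open condition.

### 2.1 Additional Discussions

**Hard resource constraints.** Suppose $y=(r,c)\ge0$ is a known function of $o$ that records reward and consumption, and each phase has a null action with $y=0$. In the knapsack problem, play stops once the consumption of some resource $j$ exceeds $b_jT$.

**Lemma 2.** *Suppose the mean reward of every action is at most $\beta'$ times its mean consumption of each resource. Take $G(r,c)=r-\beta\max_j(c_j-b_j)^+$ with $\beta>\beta'$. Then the optimal plans and their value are those of the knapsack linear program. Any policy for either problem yields a policy for the other whose expected payoff is smaller by at most $O(1)$.*

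**Commitment.** Committing means that all second-phase actions are blind. The portfolio model of Jiang et al. (2026) has $y=(f(o),0)$ in the first phase. In the second phase $y=(0,z)$, where $z$ is the unobserved outcome vector. Its payoff is $G(r,z)=r+\tau_2\,g(z/\tau_2)$. For linear $g$ we have $J=0$, so no regular instance looks ahead. This agrees with their logarithmic bound.

## 3. Our Algorithm and Results

### 3.1 Our Algorithm

Put $\varepsilon=T^{-1/3}$. The algorithm estimates $\theta$ to accuracy of order $\varepsilon$ and then follows a solution of the problem below.

**Definition 3 (Design).** A *design* $\delta$ for the support $B$ consists of a block size $\eta\in(0,1]$, a bound $M$, and a measurable, possibly randomized rule for the following game. Nature draws independent vectors
$$h\sim N(0,\Sigma_0(\theta)/\eta),\qquad \xi_{a,s}\sim N(0,\Sigma_a(\theta)/\eta)\quad(a\in S,\ s\ge1).$$
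The $s$-th *block* of action $a$ is $Z_{a,s}=D_ah+\xi_{a,s}$. In phase $\ell$ the design sees $\Pi_\ell h$ and opens blocks of actions in $S_\ell$, one at a time and adaptively. Having opened $N_a$ blocks of each such action, it outputs $u_\ell\in E_\ell$ with
$$|u_\ell|\le M,\qquad u_a\ge\eta(N_a+1)\quad(a\in S_\ell).\tag{3}$$
The risk of the design and the optimal risk are
$$\rho_\delta(\theta)=\mathbb E\,\Lambda_\theta\big(u-J(\theta)h\big),\qquad C(\theta)=\inf_\delta\rho_\delta(\theta).\tag{4}$$

Here $\varepsilon h$ is the error of a pilot estimate, a block stands for $\eta T^{2/3}$ plays, and $\varepsilon u$ is a correction to the estimated plan. Planned actions are played order $T$ times, so their information is exact at this scale. Constraint (3) charges for the blocks and for the pilot.

We make two observations. First, a rule that drops the bound $M$, but opens boundedly many blocks and has $\mathbb E|u|<\infty$, still has risk at least $C(\theta)$. To see this, replace outputs of norm above $M$ by a fixed admissible vector and let $M\to\infty$.

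Second, $\rho_\delta$ is continuous on the regular instances with support $B$. Indeed, the design reads finitely many Gaussian variables, whose law is continuous in total variation, and its loss is at most $\kappa(M+|h|)$. For rational $\alpha$, the cover of $\{C<\alpha\}$ by the open sets $\{\rho_\delta<\alpha\}$ has a countable subcover. We can therefore fix, for each $B$, a list of designs $\delta_1,\delta_2,\dots$ with $C=\inf_j\rho_{\delta_j}$.

Let $\Theta^0$ be the union of those connected components of the regular set in which no instance looks ahead. The *jittered frequency* of $n$ outcomes is obtained by adding an independent uniform variable on $[-1/2,1/2)$ to each count and dividing by $n$. Rounding recovers the counts.

**Algorithm 1: Look-Ahead Experimentation and Planning (LEAP).** The input is $T$ and an integer $j$. If an instruction is undefined or cannot be completed, play arbitrarily from then on.

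- **Stage I: Locating the instance.** Play each $a\in A_1$ for $\lceil\sqrt T\rceil$ periods and apply $W$ to the frequencies to get $\tilde\theta$. Let $B$ be the support of $x^*(\tilde\theta)$.
- **Stage II: Pilot.** If $\tilde\theta\in\Theta^0$, set $\hat\theta=\tilde\theta$. Otherwise choose the design $\delta$ among $\delta_1,\dots,\delta_j$ with the least risk at $\tilde\theta$, and let $n=\lceil\eta T^{2/3}\rceil$. Play each $a\in A_1$ another $n$ times, and apply $W$ to the jittered frequencies of these plays to get $\hat\theta$.
- **Stage III: Execution.** For $\ell=1,\dots,L$:
  1. Play each $a\in B_\ell$ for $\lfloor Tx_a^*(\tilde\theta)/2\rfloor$ periods, obtaining frequencies $\bar\nu_a$. Set $g_\ell=\sum_aQ_{\ell,a}(\bar\nu_a-\nu_a(\hat\theta))$.
  2. If $\tilde\theta\in\Theta^0$, set $z_\ell=x_\ell^*(\hat\theta+g_1+\dots+g_\ell)$.
  3. Otherwise give $g_\ell/\varepsilon$ to $\delta$ in place of $\Pi_\ell h$. Whenever $\delta$ opens a block of $a$, play $a$ another $n$ times and return $(\hat\nu-\nu_a(\hat\theta))/\varepsilon$, where $\hat\nu$ is the jittered frequency of these plays. When $\delta$ outputs $u_\ell$, set $z_\ell=x_\ell^*(\hat\theta)+\varepsilon u_\ell$.
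  4. Finish the phase so that its total counts are as close as possible to $Tz_\ell$.

### 3.2 The Regret Upper Bound of Algorithm LEAP

**Theorem 1 (Regret upper bound).** *There is a sequence $j(T)$, independent of the instance, for which LEAP satisfies the following at every regular $\theta$:*
$$\lim_{T\to\infty}\frac{R_T(\theta)}{T^{2/3}}=C(\theta),\qquad \limsup_{T\to\infty}\frac{R_T(\theta_T)}{T^{2/3}}\le C(\theta)\quad\text{whenever }\theta_T\to\theta .$$
*Moreover, $R_T(\theta)=O(\sqrt T)$ at almost every regular instance that does not look ahead.*

The theorem is statistical. We make no claim about the cost of computing good designs for general $L$. Section 6.1 describes them explicitly for one shift.

## 4. The Regret Upper Bound Analysis

*Proof of Theorem 1.* The proof has three steps. The lemmas are proved in Appendix B.

**Step 1.** A design may be any measurable rule, so we need a Gaussian approximation in total variation.

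**Lemma 3.** *Let $\theta_n\to\theta\in\Theta$, and let $\hat\nu$ be the jittered frequency of $n$ plays of $a$ under $\theta_n$. Then $\sqrt n(\hat\nu-\nu_a(\theta_n))$ converges to $N(0,\Sigma_a(\theta))$ in total variation.*

**Step 2.** We analyze the two branches conditionally on Stage I. In both lemmas $\theta$ is regular, the true instance is $\theta_T\to\theta$, and Stage I returns $\tilde\theta_T\to\theta$.

**Lemma 4.** *If Stages II and III use a fixed design $\delta$, the conditional regret is $(\rho_\delta(\theta)+o(1))T^{2/3}$.*

**Lemma 5.** *If $\theta\in\Theta^0$, the conditional regret is $O(\sqrt T)$.*

**Step 3.** By Hoeffding's inequality, $|\tilde\theta-\theta_T|\le T^{-1/5}$ except with probability $\exp(-\Omega(T^{1/10}))$. The exceptional event adds $o(1)$ to the regret. Since Lemmas 4 and 5 hold along every sequence, they hold uniformly over the remaining values of $\tilde\theta$.

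If $\theta\in\Theta^0$, the regret is $O(\sqrt T)$, and $C(\theta)=0$ by Theorem 3 below. On any other component, $J_\ell(\cdot)k$ is a nonzero analytic function for some $\ell$ and some $k\in H_\ell$. Almost every instance of such a component therefore looks ahead. This proves the last claim.

Now let $\theta\notin\Theta^0$. Fix $j$ and put $C_j=\min_{i\le j}\rho_{\delta_i}$. By continuity, the chosen design has risk $C_j(\theta)+o(1)$ at $\theta$. Lemma 4 gives $R_T(\theta_T)/T^{2/3}\to C_j(\theta)$. The convergence of $R_T/T^{2/3}$ to $C_j$ is thus uniform on compact sets.

Exhaust the open set of regular instances outside $\Theta^0$ by compact sets $\mathcal K_j$, each contained in the interior of the next. Choose an increasing sequence $T_j$ such that, with input $j$, we have $|R_T/T^{2/3}-C_j|\le1/j$ on $\mathcal K_j$ for all $T\ge T_j$. Let $j(T)$ be the largest $j$ with $T_j\le T$. Both limits follow because the functions $C_j$ are continuous and decrease to $C$. ∎

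## 5. The Regret Lower Bound

**Theorem 2 (Instance-dependent lower bound).** *Every policy satisfies*
$$\limsup_{T\to\infty}\frac{R_T(\theta)}{T^{2/3}}\ge C(\theta)\quad\text{for almost every regular }\theta .$$
*For every regular $\theta$ and every neighborhood $U\subset\Theta$ of it, every policy also satisfies $\liminf_T\sup_UR_T/T^{2/3}\ge C(\theta)$.*

No consistency assumption is placed on the policy. The null set cannot be removed, because a policy may guess one instance correctly.

**Theorem 3 (Dichotomy).** *A regular instance has $C(\theta)>0$ if and only if it looks ahead.*

Theorem 2 rests on the following proposition. Its proof, in Appendix C, turns an arbitrary policy into a design by rounding Gaussian blocks to outcome counts.

**Proposition 1.** *Let $\theta$ be regular, $\eta\in(0,1]$ and $h\sim N(0,\Sigma_0(\theta)/\eta)$. Let $\Gamma_T$ be measurable sets with $\mathbb P(h\in\Gamma_T)\to1$ and $\theta+\varepsilon\Gamma_T\subset\Theta$. Every policy satisfies*
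$$\liminf_{T\to\infty}T^{-2/3}\,\mathbb E\big[R_T(\theta+\varepsilon h);\,h\in\Gamma_T\big]\ge C(\theta)-2\eta\Lambda_\theta(w).$$

*Proof of Theorem 2.* For the second claim, we may assume that $U$ is open. Take $\Gamma_T=\{h:\theta+\varepsilon h\in U\}$ and let $\eta\to0$.

For the first claim, fix a rational $\alpha$ and an integer $T_0$. Let $V$ be the set of instances with $R_T\le\alpha T^{2/3}$ for all $T\ge T_0$. It is measurable because each $R_T$ is continuous. If $\theta$ is a regular Lebesgue density point of $V$, then $\mathbb P(\theta+\varepsilon h\in V)\to1$. Proposition 1 gives $\alpha\ge C(\theta)-2\eta\Lambda_\theta(w)$ for every $\eta$. Hence $C\le\alpha$ at almost every regular point of $V$. Take the union of the exceptional sets over $\alpha$ and $T_0$. ∎

## 6. Extensions

### 6.1 When Reserving in Advance Is Optimal

Call a design *reserved* if all the numbers $N_a$ are deterministic. With such designs, LEAP fixes the size of its experiment after the $O(\sqrt T)$ periods of Stage I.

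Let $L=2$ and consider two cases.

- In the *flexible* case, each contribution is a known function of the action and its observed outcome. Put $\bar E=E_1$, $\bar J=J_1$ and $\Psi(e)=\min_{e_2\in E_2}\Lambda_\theta(e,e_2)$.
- In the *committed* case, all second-phase actions are blind. Put $\bar E=E$, $\bar J=J$ and $\Psi=\Lambda_\theta$.

For $e\in\bar E$ with $e_a>0$ on $S_1$, let $\xi_e$ be the centered Gaussian vector on $H_1$ whose precision is the restriction of $\sum_{a\in S_1}e_aI_a$ to $H_1$. This restriction is positive definite because the first-phase actions determine $\theta$.

**Theorem 4 (One shift).** *In both cases, at every regular instance,*
$$C(\theta)=\inf_e\ \mathbb E\,\Psi(e+\bar J\xi_e),$$
*and the infimum in (4) may be restricted to reserved designs. Theorem 1 therefore holds with a list of reserved designs.*

We now specialize to pricing one product with a stock of $bT$ units. Price $i$ sells with unknown probability $\theta_i$ and has a known margin $r_{\ell,i}\ge0$ in phase $\ell$. Option $0$ makes no offer and has $\theta_0=0$. Let $\lambda$ be the shadow price of stock, and put
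$$\Delta_{\ell,i}=\max_{i'}(r_{\ell,i'}-\lambda)\theta_{i'}-(r_{\ell,i}-\lambda)\theta_i .$$
Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Corollary 1 (Pricing before a cost change).** *Consider a regular instance at which the stock constraint binds. Suppose the plan mixes two options in phase 1 and uses one price $j$, different from both, in phase 2. Define*
$$c_u=\min_{i:\theta_i<\theta_j}\frac{\Delta_{2,i}}{\theta_j-\theta_i},\qquad c_o=\min\Big\{\lambda,\ \min_{i:\theta_i>\theta_j}\frac{\Delta_{2,i}}{\theta_i-\theta_j}\Big\},$$
$$z=\Phi^{-1}\Big(\frac{c_u}{c_u+c_o}\Big),\qquad \gamma=(c_u+c_o)\,\varphi(z)\,\tau_2\sqrt{\theta_j(1-\theta_j)} .$$
*Then $C(\theta)=3\,(\Delta_{1,j}\,\gamma^2/4)^{1/3}$.*

The minimizer gives a simple rule. Try the future price for $(\gamma T/(2\Delta_{1,j}))^{2/3}$ periods. Then protect the estimated future demand plus $z$ standard errors. The experiment accounts for one third of the regret, and the remaining stock error for two thirds.

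**Example 1 (continued).** At $\theta=(1/4,3/4)$ we have $\lambda=2$, $\Delta_{1,j}=3/4$, $c_u=1/2$ and $c_o=2$. The seller should try the price 3 about $0.217\,T^{2/3}$ times, and $C(\theta)\approx0.488$. Without the duty the problem is stationary and nondegenerate, and its regret is $O(\log T)$ (Li et al. 2021).

With a second shift, the decision-maker learns the size of her first error before her second decision. This changes the value of further information.

**Proposition 2 (Two shifts).** *There is a flexible three-phase problem with a regular instance at which the infimum of the risk over reserved designs is strictly larger than $C(\theta)$.*

### 6.2 Worst-Case Regret under Arbitrary Announced Shifts

In this subsection we drop finiteness of outcomes, regularity and the bound on the number of shifts. There are $K$ arms with unknown distributions on an arbitrary outcome space. In period $t$, arm $i$ with observed outcome $o$ contributes a known vector $\phi_t(i,o)\in[0,1]^d$. The function $G$ is concave and 1-Lipschitz in the maximum norm. Regret is the shortfall of the expected payoff from the fluid optimum, which assigns a distribution over arms to each period.

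**Theorem 5 (Instance-independent bounds).** *For $3\le K\le T$, some policy has regret $O\big((K\log(2Kd))^{1/3}T^{2/3}\big)$. Conversely, for even $T$ there is a problem with one shift and one knapsack constraint on which every policy has worst-case regret $\Omega(K^{1/3}T^{2/3})$.*

## 7. Conclusion

We have determined the $T^{2/3}$ coefficient of the optimal regret under anticipated reward shifts. A shared resource is enough to make this coefficient positive on an open set of instances, and the sensitivity of the fluid plan decides when that happens. Reserving effort in advance, which Jiang et al. (2026) showed to be rate-optimal in the worst case, attains the exact coefficient with one shift once the amount is tuned to the instance. It need not do so with two.

The exact results assume finite outcomes, a piecewise-linear payoff and a unique optimal plan. With several optimal plans, the decision-maker can also choose among them for the information they generate. That case remains open.

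## Appendix A. Missing Proofs in Section 2

*Proof of Lemma 1.* (i) The fluid problem is a linear program: maximize $z$ over plans $x$ and reals $z$ subject to $z\le G_q(\sum_ax_am_a(\theta))$ for all $q$. Its data are affine in $\theta$, and its optimal set is the convex hull of its optimal vertices. Every vertex solves a nonsingular square subsystem of the constraints. By Cramer's rule, the solution of such a subsystem is a rational function of $\theta$.

Consider the following finitely many polynomials:

- the determinants of the square subsystems;
- the numerators of all constraint slacks at their solutions;
- the numerators of all coordinate differences between two such solutions.

Remove the zero sets of those polynomials that do not vanish identically. This removes a null set, and on the remainder all signs are locally constant. Locally, then, the same subsystems are nonsingular, feasible and optimal, the same solutions coincide, and the same constraints are tight. An instance in the remainder with a unique optimum is therefore regular.

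(ii) The gap $\mathrm{OPT}(\theta')-F_{\theta'}(x)$ is a maximum over all pieces. Keeping only the pieces in $\mathcal G$ gives the second inequality. The other pieces have slack bounded away from zero near $\theta$, which gives equality near $x^*(\theta')$.

For nonzero $e\in E$, the vector $x^*(\theta)+te$ is a plan for small $t>0$. Uniqueness then gives $\Lambda_\theta(e)>0$. Compactness of the unit sphere and continuity in $\theta'$ give the first inequality. ∎

*Proof of Lemma 2.* Suppose a plan has mean reward $r$ and mean consumption $c$, and violates a constraint. Let $j$ minimize $s=b_j/c_j<1$. Mix the plan, with weight $s$, with the null plan. The result is feasible and loses reward $(1-s)r\le\beta'(c_j-b_j)$, which is less than the penalty removed. So all optimal plans are feasible, and the first claim follows.

A knapsack policy, continued with null actions after it stops, pays a penalty of $O(1)$. Conversely, run a policy for the penalized problem until some resource $j$ is exceeded. By optional stopping, the expected reward it would collect afterward is at most $\beta'$ times its expected later consumption of $j$. This is at most its expected penalty. The period of the violation contributes $O(1)$. ∎

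## Appendix B. Missing Proofs in Section 4

*Proof of Lemma 3.* Let $q$ be the dimension of $\nu_a$. The density at $z$ equals $n^{q/2}$ times the multinomial probability of the lattice point nearest to $n\nu_a(\theta_n)+\sqrt n\,z$. By Stirling's formula it converges to the Gaussian density at every $z$. Scheffé's lemma gives convergence in total variation. ∎

*Proof of Lemma 4.* Generate in advance independent samples for the pilot, for the planned actions, and for the at most $M/\eta$ blocks of each unplanned action. Let $\hat\nu_{a,s}$ be the jittered frequency of block $s$ of action $a$, and put
$$h=(\theta_T-\hat\theta)/\varepsilon,\qquad \xi_{a,s}=(\hat\nu_{a,s}-\nu_a(\theta_T))/\varepsilon .$$
Since $n\varepsilon^2\to\eta$, Lemma 3 shows that $(h,\xi)$ converges in total variation to the nondegenerate Gaussian law of Definition 3. Also $\mathbb E|h|^2$ is bounded.

The design receives blocks $D_ah+\xi_{a,s}$ and signals $g_\ell/\varepsilon=\Pi_\ell h+\zeta_\ell$, where
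$$\zeta_\ell=\varepsilon^{-1}\sum_aQ_{\ell,a}(\bar\nu_a-\nu_a(\theta_T)).$$
The vector $\zeta=\sum_\ell\zeta_\ell$ is independent of $(h,\xi)$ and has $L^2$ norm $O(T^{-1/6})$.

Put $h'=h+\zeta$ and $\xi'_{a,s}=\xi_{a,s}-D_a\zeta$. The ranges of the $\Pi_\ell$ are orthogonal, so the design's inputs are exactly $\Pi_\ell h'$ and $D_ah'+\xi'_{a,s}$. An independent shift that tends to zero changes a nondegenerate Gaussian law by $o(1)$ in total variation. Thus $(h',\xi')$ has the same limit as $(h,\xi)$. The loss is at most $\kappa(M+|h'|)$, so it is uniformly integrable, and
$$\mathbb E\,\Lambda_\theta\big(u-J(\theta)h'\big)\to\rho_\delta(\theta).\tag{5}$$

By Hoeffding's inequality, $|h|\le T^{1/12}$ except with probability $\exp(-\Omega(T^{1/6}))$. On this event, for large $T$, the target $z$ is a plan. Before step 4, an unplanned action has been played at most
$$\lceil\sqrt T\rceil+n(N_a+1)\le Tz_a+O(\sqrt T)$$
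times, by (3). A planned action has been played $(1/2+o(1))Tz_a$ times. Step 4 therefore gives $\hat x=z+O(T^{-1/2})$. Expanding $x^*(\hat\theta)=x^*(\theta_T-\varepsilon h)$ yields
$$\varepsilon^{-1}\big(\hat x-x^*(\theta_T)\big)=u-J(\theta_T)h+O(T^{-1/6}).$$
The equality case of (1) shows that the conditional regret divided by $T^{2/3}$ is
$$\mathbb E\,\Lambda_{\theta_T}\big(u-J(\theta_T)h\big)+o(1).$$
This differs from the left side of (5) by $o(1)$. ∎

*Proof of Lemma 5.* Here $\hat\theta=\tilde\theta_T$. Let $k_\ell$ be the orthogonal projection of $\tilde\theta_T-\theta_T$ onto $H_\ell$. Then
$$\hat\theta+g_1+\dots+g_\ell=\theta_T+k_\ell+\chi_\ell,$$
where $\chi_\ell$ is linear in the errors $\bar\nu_a-\nu_a(\theta_T)$. Thus $\mathbb E|\chi_\ell|=O(T^{-1/2})$, and $|\chi_\ell|$ exceeds any fixed constant with exponentially small probability.

On a ball around $\theta$, the derivative $J_\ell$ vanishes on $H_\ell$. Hence $x_\ell^*(\theta_T+k_\ell)=x_\ell^*(\theta_T)$ for large $T$. When all the $|\chi_\ell|$ are small, it follows that $|z_\ell-x_\ell^*(\theta_T)|\le\kappa|\chi_\ell|$. As in the previous proof, step 4 gives $\hat x=z+O(T^{-1/2})$. Since $F_{\theta_T}$ is uniformly Lipschitz, the regret is $O(\sqrt T)$. ∎

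## Appendix C. Missing Proofs in Section 5

*Proof of Proposition 1.* Write $\theta_h=\theta+\varepsilon h$, $\Lambda=\Lambda_\theta$ and $n=\lceil\eta T^{2/3}\rceil$. Regret is nonnegative, so we may shrink $\Gamma_T$ and assume that $|h|\le T^{1/12}$ on it. We may also assume that the lower limit is a finite number $\alpha$, and pass to a subsequence that attains it.

**Step 1: Simulating the policy.** We run the policy inside the game of Definition 3. In phase $\ell$ we know $D_ah$ for $a\in B_\ell$, because $D_a$ vanishes on $H_\ell$. We draw the outcomes of these actions from $\nu_a(\theta)+\varepsilon D_ah$.

For $a\in S_\ell$, we open a new block whenever the policy needs an outcome and the previous block is used up. We round $n(\nu_a(\theta)+\varepsilon Z_{a,s})$ to a vector of counts and supply $n$ outcomes with these counts in uniformly random order. If the probabilities or the counts are invalid, we supply a fixed outcome.

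Put $v=(\hat x-x^*(\theta))/\varepsilon\in E$. At the end of phase $\ell$ we output $u_\ell=v_\ell+2\eta w_\ell$. Since $N_a\le v_a/\eta+1$, this satisfies the second condition in (3).

**Step 2: Making the rule bounded.** Fix $M\ge1$. Interrupt the simulation if the policy asks for more than $MT^{2/3}$ plays of an unplanned action. Also interrupt it, before making the output, if a phase ends with $|v_\ell|>M$. We keep writing $v$ for the result of the uninterrupted simulation, so an interruption implies $|v|>M$.

At an interruption, let $\mathcal U$ be the set of $u\in E$ that agree with the earlier outputs and satisfy $u_a\ge\eta(N_a+1)$ on $S$ for the current block counts. For the current and later phases, output a minimizer of $\Lambda$ over $\mathcal U$, and open no more blocks.

Completing the earlier outputs by $(M+2)w$ gives a point of $\mathcal U$. By (1), a minimizer exists and has norm at most $\kappa M$. We have thus defined a design whose bound does not depend on $T$.

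The vector $v+2\eta w$ also lies in $\mathcal U$. After an interruption we therefore have $\Lambda(u)\le\Lambda(v)+2\eta\Lambda(w)$. Since $\Lambda$ is sublinear and Lipschitz, in all cases
$$\Lambda(u-Jh)\le\Lambda(v-Jh)+2\eta\Lambda(w)+\kappa|h|\,\mathbf 1\{|v|>M\}.\tag{6}$$

**Step 3: Changing the law of the blocks.** Define a second law $\mathbb P'$ with the same distribution of $h$. For $h\in\Gamma_T$, let
$$Z_{a,s}=(\hat\nu_{a,s}-\nu_a(\theta))/\varepsilon,$$
where the $\hat\nu_{a,s}$ are independent jittered frequencies of $n$ outcomes under $\theta_h$. For other $h$, keep the Gaussian blocks. Under $\mathbb P'$ and given $h\in\Gamma_T$, the uninterrupted simulation has exactly the law of the policy at $\theta_h$.

The design reads at most $M/\eta+1$ blocks of each action, and $\theta_h\to\theta$ uniformly on $\Gamma_T$. By Lemma 3, the two joint laws of $h$ and these blocks differ by $o(1)$ in total variation. The loss is at most $\kappa(M+|h|)$. Every design has risk at least $C(\theta)$, so
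$$C(\theta)\le\mathbb E'[\Lambda(u-Jh);\Gamma_T]+o(1).\tag{7}$$

**Step 4: Comparing with regret.** Uniformly on $\Gamma_T$, the first inequality in (1) gives $\Lambda_{\theta_h}\ge(1-o(1))\Lambda$ on $E$. Also $x^*(\theta_h)=x^*(\theta)+\varepsilon Jh+o(\varepsilon)$. The second inequality in (1) now yields
$$\varepsilon^{-1}\big(\mathrm{OPT}(\theta_h)-F_{\theta_h}(\hat x)\big)\ge(1-o(1))\Lambda(v-Jh)-o(1).$$
Hence $\mathbb E'[\Lambda(v-Jh);\Gamma_T]\le\alpha+o(1)$.

By (1), $\mathbb E'[|v|;\Gamma_T]$ is then bounded independently of $T$ and $M$. The Markov and Cauchy–Schwarz inequalities give
$$\mathbb E'\big[|h|;\,|v|>M,\ \Gamma_T\big]=O(M^{-1/2}).$$
Combining this with (6) and (7),
$$C(\theta)\le\alpha+2\eta\Lambda(w)+O(M^{-1/2}).$$
Let $M\to\infty$. ∎

*Proof of Theorem 3.* If $\theta$ does not look ahead, then $J_\ell h$ is a function of $\Pi_1h,\dots,\Pi_\ell h$. The rule $u=Jh+\eta w$ opens no blocks and has risk $\eta\Lambda_\theta(w)$. Letting $\eta\to0$ gives $C(\theta)=0$.

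Now let $k\in H_\ell$ satisfy $J_\ell k\ne0$, and take a design with risk $\rho$. Let $\mathbb P$ be the law of the game. Under $\mathbb P'$, draw $h\sim N(-k,\Sigma_0/\eta)$ and run the game with $h+k$ in place of $h$. The risk is $\rho$ under both laws.

Compare the joint laws of $h$ and the history through phase $\ell$. We have $\Pi_ik=0$ for $i\le\ell$, so these signals agree given $h$. The chain rule for relative entropy gives
$$\mathrm{KL}=\frac\eta2k^\top\Sigma_0^{-1}k+\frac\eta2\sum_{a\in S_1\cup\dots\cup S_\ell}\mathbb E[N_a]\,k^\top I_ak\le\frac12\sum_{a\in S}\mathbb E[u_a]\,k^\top I_ak\le\kappa\rho .$$
The first inequality uses (2), (3), and $I_ak=0$ for $a\in B_1$. The second uses (1) and $u_a=(u-Jh)_a$ for $a\in S$.

The Bretagnolle–Huber inequality states that $\mathbb P(\mathcal A)+\mathbb P'(\mathcal A^c)\ge e^{-\mathrm{KL}}/2$ for every event $\mathcal A$ (Lattimore and Szepesvári 2020, Theorem 14.2). Take
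$$\mathcal A=\{|u_\ell-J_\ell h|\ge|J_\ell k|/2\}.$$
The loss is at least $c_0|J_\ell k|/2$ on $\mathcal A$ under $\mathbb P$, and on $\mathcal A^c$ under $\mathbb P'$. Therefore
$$2\rho\ge\tfrac14c_0|J_\ell k|\,e^{-\kappa\rho}.$$
This bounds $\rho$ away from zero uniformly over designs. ∎

## Appendix D. Missing Proofs in Section 6

*Proof of Theorem 4.* Take any design. Put $\bar u=u_1$ in the flexible case and $\bar u=u$ in the committed case. A blind phase gives no information, so in both cases $\bar u$ is determined by the first-phase data and the random seed.

Condition on these. The sampling rule does not affect the likelihood, so $h=\hat h+\xi'$, where $\hat h$ is known and $\xi'$ is a centered Gaussian vector on $H_1$. Its precision is the restriction to $H_1$ of
$$\eta\Sigma_0^{-1}+\sum_{a\in S_1}\eta N_aI_a .\tag{8}$$

Put $e=\bar u-\bar J\hat h\in\bar E$, so that $e_a=u_a$ on $S_1$. By (2) and (3), the precision (8) is at most $\sum_{a\in S_1}e_aI_a$ on $H_1$. Thus $-\xi'$ has the law of $\xi_e$ plus independent centered noise. The loss is at least $\Psi(e-\bar J\xi')$, and $\Psi$ is convex. By Jensen's inequality, the conditional risk is at least $\mathbb E\Psi(e+\bar J\xi_e)$. This proves the lower bound.

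Conversely, fix $e$. For small $\eta$, open $N_a=\lfloor e_a/\eta\rfloor-1$ blocks of each $a\in S_1$ and no other blocks. Set $\bar u=e+\bar J\hat h$.

In the flexible case we must also choose $u_2$. Moving $\theta$ along $k\in H_2$ leaves $m_a$ unchanged for all $a\in B$. Since the optimum stays unique with support $B$, it does not move, and so $Jk=0$. Hence $Jh$ is known in phase 2. Choose $u_2-J_2h$ to be the least-norm minimizer in the definition of $\Psi(u_1-J_1h)$. By (1), its norm is at most $\kappa|u_1-J_1h|$.

In both cases, add $\eta w_2$ to $u_2$ so that the second condition in (3) holds. The risk is at most $\mathbb E\Psi(e-\bar J\xi')+\kappa\eta$. As $\eta\to0$, the precision (8) tends to that of $\xi_e$, so this bound tends to $\mathbb E\Psi(e+\bar J\xi_e)$. The truncation described after Definition 3 keeps the rule reserved. ∎

*Proof of Corollary 1.* Use the penalty of Lemma 2 with $\beta$ larger than every margin. Write $c(e)=\sum_{\ell,i}e_{\ell,i}\theta_i$ for the consumption of a deviation. The coordinates of $e$ sum to zero in each phase, so
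$$\Lambda_\theta(e)=\sum_{\ell,i}\Delta_{\ell,i}e_{\ell,i}+\lambda\,c(e)^-+(\beta-\lambda)\,c(e)^+ .$$
By complementary slackness, $\Delta_{\ell,i}=0$ for planned actions.

Moving a unit of second-phase time from $j$ to $i$ costs $\Delta_{2,i}$ and changes consumption by $\theta_i-\theta_j$. Option $0$ saves stock at the unit cost $r_{2,j}-\lambda<\beta-\lambda$. Taking the cheapest adjustment gives
$$\Psi(e)=\sum_i\Delta_{1,i}e_{1,i}+c_u\,c(e)^++c_o\,c(e)^-,\qquad e\in E_1 .$$

Differentiating the binding stock constraint gives $c(J_1k)=-\tau_2k_j$ for $k\in H_1$. Thus $c(J_1\xi_e)$ is normal with standard deviation
$$\sigma=\tau_2\sqrt{\theta_j(1-\theta_j)/e_{1,j}}.$$
The two planned first-phase options consume different amounts, since otherwise the optimal plan would not be unique. We can therefore choose $c(e)$ freely without changing the first sum.

The newsvendor formula gives the optimal choice $c(e)=-z\sigma$, with expected cost $(c_u+c_o)\varphi(z)\sigma$. The other unplanned coordinates should tend to zero. Hence
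$$C(\theta)=\min_{s>0}\big(\Delta_{1,j}s+\gamma/\sqrt s\big),$$
and the minimum is attained at $s=(\gamma/(2\Delta_{1,j}))^{2/3}$. ∎

*Proof of Proposition 2.* Take $\theta\in(0,1)^2$, three equal phases, and
$$G(t,s_1,s_2)=-t-\max\{|s_1|,|s_2|\}.$$
A *test* of good $i$ shows a Bernoulli$(\theta_i)$ outcome and contributes $(1,0,0)$. The actions are as follows.

- Phase 1 has a test of each good and two blind actions, contributing $(0,1,0)$ and $(0,0,0)$.
- Phase 2 has a test of good 2 and two actions that show $o\sim$ Bernoulli$(\theta_1)$, contributing $(0,-o,1)$ and $(0,-o,0)$.
- Phase 3 has one action, which shows $o\sim$ Bernoulli$(\theta_2)$ and contributes $(0,0,-o)$.

Thus good $i$ is produced in phase $i$ and demanded in phase $i+1$. The unique optimal plan makes no tests and produces $\theta_i/3$ of good $i$. Every instance is regular.

Take $\theta=(1/2,1/2)$. Let $p_1,p_2$ be the production coordinates of $u$. Let $t$ be the sum of its test coordinates, and let $t'$ be its second-phase test coordinate. The loss is
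$$t+\max\big\{|p_1+t'/2-h_1/3|,\ |p_2-h_2/3|\big\}.$$
The variables $h_1$ and $h_2$ are independent, and $h_1$ is revealed in phase 2.

For a reserved design, lowering each test coordinate to the constant $\eta(N_a+1)$ does not increase the loss. Let $n_i$ be the resulting total for good $i$. When $p_i$ is chosen, the posterior variance of $h_i/3$ is at least $1/(36n_i)$. For a convex even function $\psi$ and a centered normal $X$, we have $\mathbb E\psi(s+X)\ge\mathbb E\psi(X)$, and the right side is nondecreasing in the variance. Apply this first in phase 2 and then in phase 1. The risk is at least
$$f(n_1,n_2)=n_1+n_2+\mathbb E\max\Big\{\frac{|X_1|}{6\sqrt{n_1}},\frac{|X_2|}{6\sqrt{n_2}}\Big\},$$
where $X_1,X_2$ are independent standard normal variables. This function attains its minimum at some $(n_1,n_2)\in(0,\infty)^2$.

Now consider an adaptive rule, in the limit $\eta\to0$. In phase 1, spend $n_1$ on testing good 1 and set $p_1=\hat h_1/3-n_2/2$, where hats denote posterior means. In phase 2, observe $s=(\hat h_1-h_1)/3$. Spend $n_2$ on testing good 2 if $|s|\le b$, and spend $n_2/2$ otherwise. Then set $p_2=\hat h_2/3$.

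For $b=\infty$ the risk is $f(n_1,n_2)$. For finite $b$, the conditional risk changes only when $|s|>b$. There the change is at most
$$-n_2/2+n_2/4+\mathbb E(|X|-b)^+,\qquad X\sim N\big(0,1/(18n_2)\big).$$
This is negative for large $b$, and $\mathbb P(|s|>b)>0$. Hence $C(\theta)<\min f$. ∎

*Proof of Theorem 5.* Put $\mathcal L=\log(2Kd)$. If $K\mathcal L>T$, the trivial bound $T$ suffices. Otherwise play each arm $n=\lfloor(T/K)^{2/3}\mathcal L^{1/3}\rfloor$ times. Compute the fluid optimum for the empirical distributions, and follow it in the remaining periods.

For each $t$, Hoeffding's maximal inequality bounds the expected largest error among the $Kd$ estimated means of $\phi_t$ by $\sqrt{\mathcal L/(2n)}$. Estimation therefore costs at most $2T\sqrt{\mathcal L/(2n)}$. The initial plays cost at most $Kn$. The same maximal inequality bounds the cost of the fluctuation of $\sum_ty_t$ by $\sqrt{T\mathcal L/2}$. These three terms give the upper bound.

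The lower bound adapts the construction of Jiang et al. (2026), with a budget in place of their commitment. There are two equal phases, a null arm, a safe arm, and $K-2$ risky arms with Bernoulli outcomes. The budget allows $T/2$ non-null plays. Put $\Delta=(K/T)^{1/3}/8$. The safe arm pays $1/2+\Delta$ in phase 1 and nothing in phase 2. A risky arm pays nothing in phase 1 and pays its outcome in phase 2.

Take $G(r,c)=r-(c-1/2)^+$, which becomes 1-Lipschitz after division by 2. A play beyond the budget earns at most its penalty, so we may assume that the policy respects the budget.

Let $Y$ and $n_i$ count the first-phase plays of the safe arm and of risky arm $i$. If all risky means equal $1/2$, the regret satisfies
$$R\ge\Delta\,\mathbb E[T/2-Y]+\tfrac12\sum_i\mathbb E\,n_i .$$
Choose $i$ with $\mathbb En_i\le2R/(K-2)$ and raise its mean to $1/2+2\Delta$. The regret then satisfies $R'\ge\Delta\,\mathbb E'Y$.

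The two laws of the first-phase history have relative entropy at most $16\Delta^2\,\mathbb En_i$. The Bretagnolle–Huber inequality for the event $\{Y\le T/4\}$ gives
$$R+R'\ge\frac{\Delta T}8\exp\Big(-\frac{32\Delta^2R}{K-2}\Big).$$
Either $R\ge K^{1/3}T^{2/3}$, or the exponent is at least $-3/2$. In both cases $\max\{R,R'\}=\Omega(K^{1/3}T^{2/3})$. ∎
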